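\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hfill$\square$\bigskip}
\begin{document}

\begin{center}
\textbf{OPERATOR SUBDIFFERENTIAL CALCULUS BEYOND VECTOR LATTICES:\\ THE OPTIMAL DILATION OF THE ORDERING CONE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We show that the scalarization in the convex sum rule for set-valued maps can be replaced by an invertible operator. Let $K$ be a weak$^*$ closed normal cone with an interior point $e$ in a dual Banach space $Y$, $\dim Y\geq2$. Consider two $K$-convex set-valued maps of $n$ variables whose values at an interior point of their domains have least elements. Every subgradient of their sum at that point splits into operator subgradients for a pointed cone $\{y\mid y+\theta\omega(y)e\in K\}$, where $\omega$ is a suitable positive functional with $\omega(e)=1$ and $\theta=\min\{n,\dim Y-2\}$. This constant is optimal over the class of all such cones. For the cone over the unit ball of an infinite dimensional dual space with cotype index $q$, the best constant is $n^{1-1/q+o(1)}$. For a Hilbert space it has order $\sqrt n$. We deduce an operator multiplier rule for ideal solutions of convex set optimization problems under Slater's condition.}

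\section{Introduction}

This work concerns the subdifferential of set-valued maps introduced in \cite{DS} and studied by Durea and Florea in \cite{DF}. Its elements are linear operators, but the sum rules of \cite{DF} are stated only after composition with a positive functional $y^*$. In the convex case, \cite[Proposition 3.13]{DF} gives
\begin{equation}
y^*\circ\widehat\partial(F_1+F_2)(\overline x)\subset\widehat\partial(y^*\circ F_1)(\overline x)+\widehat\partial(y^*\circ F_2)(\overline x). \label{scal}
\end{equation}
The decomposition changes with $y^*$, and it produces no operator subgradient of either summand. We ask how much of the order has to be given up in order to obtain one decomposition into operators.

For single-valued maps into a Dedekind complete vector lattice nothing is lost (see \cite{KK,Zowe}). The Hahn--Banach--Kantorovich theorem behind that calculus characterizes such lattices \cite{BS,To}, so it is not available for the Lorentz cone or for positive semidefinite matrices. Without a lattice structure there are existence theorems for subgradients (see \cite{Nem} and its references), and there are sum rules for coderivative-based subdifferentials, whose elements are functionals \cite{MN}. The role of the Riesz decomposition property in linear selection problems is studied in \cite{Rut}. We know of no earlier operator sum rule for general cones with a loss independent of the dimension of the range.

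We prove such a rule and determine its loss. Let $K$ be a weak$^*$ closed normal cone in a dual Banach space $Y$, $\dim Y\geq 2$, and let $e\in\operatorname{int}K$. Assume that the two values $F_i(\overline x)$ have least elements, as they do for single-valued maps. For convex maps of $n$ variables, we show that $y^*$ in (\ref{scal}) can be replaced by the isomorphism
\[
y\mapsto y+\theta\,\omega(y)e,\qquad\theta=\min\{n,\dim Y-2\},
\]
where the normalized positive functional $\omega$ may depend on the maps and on the subgradient. This amounts to a dilation of the ordering cone, in the spirit of \cite{Henig}. For general values the rule holds with an explicit error term, which cannot be omitted. The value of $\theta$ is optimal for the cone over a cube. For the cone over the unit ball of an infinite dimensional dual space, we show that the growth exponent of the best constant is determined by the cotype of the space. For infinite dimensional $L^p$, $1<p<\infty$, we find its exact order, $n^{1-1/\max\{p,2\}}$.

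These results are ordered counterparts of the theorems of Kadec and Snobar \cite{KS} and of Garling and Gordon \cite{GG}, by which subspaces of dimension or codimension $n$ admit projections of norm about $\sqrt n$. Only nonnegative combinations are allowed in our setting, and this raises the loss from $\sqrt n$ to $n$. Our proofs use the determinant maximization of John \cite{John} and Lewis \cite{Lewis}. One of them also uses sampling with Lewis' weights, as in \cite{BLM}. The step that gives the exact order for $L^p$ couples the determinant with a uniformly convex function. The lower bounds are modelled on constructions from the theory of incompatible measurements \cite{BJN,HSTZ}.

Section 2 introduces the dilated cones and reduces the problem to finite systems of inequalities. Section 3 contains the main results: the general bound, the sum rule, its optimality, and the case of norm cones. Section 4 applies the general bound to ideal solutions. There the loss is controlled by the number of constraints, and the decision space is arbitrary.

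\bigskip

All spaces are real. We write $B(X,Y)$ for the bounded linear operators, $D_Y$ for the closed unit ball, $K^+$ for the positive dual cone, and $y\leq y'$ for $y'-y\in K$. On $\R^n$, the symbols $|\cdot|$ and $\ip{\cdot}{\cdot}$ denote the Euclidean norm and product, $a\otimes\sigma$ is the operator $x\mapsto\ip{\sigma}{x}a$, and $\|\cdot\|_F$ is the Frobenius norm. The $k$-th coordinate vector is $1_k$.

\section{Preliminaries}

Throughout, $Y$ is a dual Banach space with $\dim Y\geq2$, $K\subset Y$ is a weak$^*$ closed convex cone, and $e\in\operatorname{int}K$ is fixed. We assume that $K$ is normal, that is, its order intervals are bounded. The set
\[
\Omega=\{\omega\in K^+\mid\omega(e)=1\}
\]
is convex and weak$^*$ compact, and $y\in K$ if and only if $\omega(y)\geq0$ for all $\omega\in\Omega$. These assumptions cover every closed pointed solid cone in finite dimensions. They also cover the \emph{norm cones}
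\[
K_Z=\{(t,z)\in\R\times Z\mid\|z\|\leq t\},\qquad e=(1,0),
\]
where $Z$ is a dual Banach space. For a Hilbert space $Z$, this is the Lorentz cone.

\begin{df}
For $\theta\geq0$ and $\omega\in\Omega$, put
\[
S_{\theta,\omega}\,y=y+\theta\omega(y)e,\qquad K_{\theta,\omega}=S_{\theta,\omega}^{-1}(K).
\]
\end{df}

The operator $S_{\theta,\omega}$ is an isomorphism that maps $K$ into $K$. Hence $K_{\theta,\omega}$ is a closed pointed convex cone containing $K$. Since $\omega\geq0$ on $K_{\theta,\omega}$, this cone increases with $\theta$. Linear scalarization corresponds to the limit $\theta\to\infty$.

Let $M$ be a convex subset of a normed space $X$, and let $F:M\rightrightarrows Y$ have nonempty values. As in \cite{DF}, $F$ is \emph{upper $K$-convex} if $\{(x,y)\mid x\in M,\ y\in F(x)+K\}$ is convex. For $\varepsilon\geq0$, we call $\overline y\in A$ an \emph{$\varepsilon$-ideal point} of a set $A\subset Y$ if $A\subset\overline y-\varepsilon e+K$. For $\varepsilon=0$ we speak of an \emph{ideal point}.

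\begin{df}
For $\overline x\in M$, $\varepsilon\geq0$ and a closed convex cone $Q\supset K$, put
\[
\partial^Q_\varepsilon F(\overline x)=\{T\in B(X,Y)\mid F(x)\subset F(\overline x)+T(x-\overline x)-\varepsilon e+Q,\ \forall x\in M\}.
\]
We omit $\varepsilon$ when it is $0$, and $Q$ when it is $K$.
\end{df}

When $M=X$, the Fr\'echet subdifferential $\widehat\partial F(\overline x)$ of \cite{DS,DF} consists of the operators $T$ such that, for each $\delta>0$ and all $x$ near $\overline x$,
\[
F(x)\subset F(\overline x)+T(x-\overline x)+\delta\|x-\overline x\|D_Y+K.
\]
It contains $\partial F(\overline x)$. The two sets coincide if $F$ is upper $K$-convex and $F(\overline x)$ has an ideal point $\overline y$ (compare \cite[Proposition 3.5]{DF}). Indeed, take $y\in F(x)$, apply the last inclusion to $\overline y+t(y-\overline y)\in F(\overline x+t(x-\overline x))+K$, divide by $t$, and let $t$ and then $\delta$ tend to $0$.

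All our calculus rules come from one system of inequalities. Given vectors $a_1,\dots,a_N$, we call $\nu\in\R^N$ \emph{balanced} if $\nu\geq0$ and $\sum\nu_ka_k=0$. By Farkas' lemma, real numbers $b_k$ satisfy $\sum\nu_kb_k\geq0$ for all balanced $\nu$ if and only if some linear functional $\tau$ satisfies $\tau(a_k)\leq b_k$ for all $k$.

\begin{df}\label{cons}
Let $n\geq1$. A set $G\subset\R^n\times Y$ is consistent if:

(i) the first components of its elements generate $\R^n$ as a convex cone;

(ii) $\sum\nu_ky_k\in K$ for every finite family $(a_k,y_k)\in G$ and every balanced $\nu$.

\noindent We say that $G$ is $\theta$-solvable if there are $\omega\in\Omega$ and $T\in B(\R^n,Y)$ such that
\[
y-Ta\in K_{\theta,\omega},\qquad\forall(a,y)\in G.
\]
The dilation constant $\theta_K(n)$ is the infimum of the numbers $\theta\geq0$ for which every consistent subset of $\R^n\times Y$ is $\theta$-solvable.
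\end{df}

Writing $U=S_{\theta,\omega}T$, we see that $\theta$-solvability is equivalent to the existence of $\omega$ and a linear $U$ with
\begin{equation}
Ua\leq y+\theta\omega(y)e,\qquad\forall(a,y)\in G. \label{U}
\end{equation}

\begin{rmk}
(i) Let $F$ be any map, convex or not, defined near $\overline x\in\R^n$, and let $\overline y$ be an ideal point of $F(\overline x)$. If $\partial(\omega\circ F)(\overline x)\neq\emptyset$ for all $\omega\in\Omega$, then $\operatorname{gph}F-(\overline x,\overline y)$ is consistent. Thus $\theta_K(n)$ bounds the cost of passing from scalar subgradients to an operator subgradient.

(ii) Let $H$ be an ordered vector space, let $H_0$ be a subspace of codimension $n$ with $H_0+H_+=H$, and let $A:H_0\to Y$ be linear and positive. If $P$ is a projection onto $H_0$, then $\{(x-Px,APx)\mid x\in H_+\}$ is consistent. A solution $T$ gives an extension $AP-T(I-P)$ of $A$ that maps $H_+$ into $K_{\theta,\omega}$. Thus bounds on $\theta_K(n)$ are quantitative forms of Kantorovich's extension theorem.
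\end{rmk}

A finite consistent set $\{(a_k,y_k)\}$ will be called \emph{strict} if all $a_k\neq0$ and, for some $\delta>0$, one has $\sum\nu_ky_k\geq\delta(\sum\nu_k)e$ for every balanced $\nu$.

\begin{lm}\label{red}
If every strict subset of $\R^n\times Y$ is $\theta$-solvable, then so is every consistent subset. Moreover, the infimum defining $\theta_K(n)$ is attained whenever it is finite.
\end{lm}

\pf Let $G$ be consistent. Its elements with $a=0$ have $y\in K$, so we may discard them. Fix a finite $G_0\subset G$ satisfying Definition \ref{cons} (i). For each finite $G'$ with $G_0\subset G'\subset G$ and each $\delta\in(0,1]$, the set $G'+(0,\delta e)$ is strict. Hence there are $\omega$ and $U$ with
\[
Ua\leq y+\theta\omega(y)e+(1+\theta)\delta e,\qquad\forall(a,y)\in G'.
\]
The inequalities coming from $G_0$ give $\pm U1_j\leq Ce$ for all $j$, with $C$ independent of $G'$ and $\delta$. As $G'$ increases and $\delta\to0$, we pass to a subnet along which $\omega$ converges weak$^*$ in $Y^*$ and each $U1_j$ converges weak$^*$ in $Y$. Since $K$ is weak$^*$ closed, the limits satisfy (\ref{U}). The same compactness argument, for fixed $G$ and a sequence $\theta_j\downarrow\theta_K(n)$, proves the last assertion.\qed

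Next we record Lewis' normalization \cite{Lewis}. For nonzero $a_1,\dots,a_N\in\R^n$, $\nu\in\R^N_+$ and $\sigma=(\sigma_k)$ with $|\sigma_k|\leq1$, put
\[
\Delta(\nu,\sigma)=\sum_k\nu_k\,a_k\otimes\sigma_k .
\]

\begin{lm}\label{lewis}
Suppose that, for a fixed $\nu$, the family $\sigma$ maximizes $|\det\Delta(\nu,\cdot)|$ and that the maximum is positive. Apply $\Delta(\nu,\sigma)^{-1}$ to all the $a_k$. Then, changing $\sigma_k$ only where $\nu_k=0$, we may assume that
\begin{equation}
\sigma_k=\frac{a_k}{|a_k|}\ \text{ for all }k,\qquad\sum_k\nu_k\,a_k\otimes\sigma_k=I. \label{iso}
\end{equation}
\end{lm}

\pf The change of variables multiplies all determinants by the same constant and gives $\Delta(\nu,\sigma)=I$. Replacing $\sigma_k$ by $a_k/|a_k|$ changes the determinant from $1$ to $1+\nu_k(|a_k|-\ip{\sigma_k}{a_k})$. Maximality therefore forces $\sigma_k=a_k/|a_k|$ whenever $\nu_k>0$.\qed

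A linear change of variables in $\R^n$ affects neither the balanced vectors nor solvability. Also, for a strict set there is a balanced $\nu$ with all entries positive: write each $-a_k$ as a nonnegative combination of the $a_j$, and add the resulting relations. For this $\nu$ and $\sigma_k=a_k/|a_k|$, the operator $\Delta(\nu,\sigma)$ is positive definite.

\section{Subdifferential calculus}

We begin with the bound that holds for every cone.

\begin{thm}\label{main}
For every $n\geq1$, one has $\theta_K(n)\leq\min\{n,\dim Y-2\}$.
\end{thm}

\pf By Lemma \ref{red}, it suffices to consider a strict set $\{(a_k,y_k)\}$. The set
\[
\mathcal N=\Big\{\nu\text{ balanced}\ \Big|\ \sum\nu_ky_k\leq e\Big\}
\]
is convex, and it is compact by strictness. It contains a vector with positive entries, because $e\in\operatorname{int}K$. Maximize $|\det\Delta(\nu,\sigma)|$ over $\nu\in\mathcal N$ and $\sigma$. The maximum is positive, so we may assume (\ref{iso}) at a maximizer $(\nu,\sigma)$.

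For $\nu'\in\mathcal N$, the function $t\mapsto\det((1-t)I+t\Delta(\nu',\sigma))$ on $[0,1]$ has a maximum at $0$. Differentiating gives $\sum\nu_k'|a_k|\leq n$. By homogeneity, every balanced $\nu'$ satisfies
\[
\sum\nu_k'|a_k|\leq n\max_{\omega\in\Omega}\omega\Big(\sum\nu_k'y_k\Big).
\]
Apply the minimax theorem on the product of $\Omega$ and the set of balanced probability vectors. It gives one $\omega\in\Omega$ for which this inequality holds for all balanced $\nu'$. By Farkas' lemma, there is a linear functional $\tau$ with
\begin{equation}
|a_k|\leq n\omega(y_k)-\tau(a_k),\qquad\forall k. \label{ball}
\end{equation}

Fix $k$. The vector
\[
1_k+\big(\nu_j(|a_k|-\ip{\sigma_j}{a_k})\big)_j
\]
is nonnegative, and it is balanced by (\ref{iso}). Put $La=\sum_j\nu_j\ip{\sigma_j}{a}y_j$. Consistency, the inequality $\sum\nu_jy_j\leq e$ and (\ref{ball}) give
\[
La_k\leq y_k+|a_k|\sum_j\nu_jy_j\leq y_k+\big(n\omega(y_k)-\tau(a_k)\big)e.
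\]
Thus $U=L+\tau(\cdot)e$ satisfies (\ref{U}) with $\theta=n$.

Suppose now that $\dim Y=d+1<\infty$, so that $\Omega$ is a convex body in a $d$-dimensional affine space. Choose the Euclidean structure in which the ellipsoid of maximal volume in $\Omega$ is the unit ball with center $\omega$. By John's theorem \cite{John}, there are finitely many unit vectors $u_i$ and numbers $\gamma_i>0$ such that
\[
\ip{u_i}{\rho-\omega}\leq1\ \ (\rho\in\Omega),\qquad\sum\gamma_iu_i=0,\qquad\sum\gamma_i\,u_i\otimes u_i=I.
\]
In particular $\sum\gamma_i=d$. Put $\rho_i=\omega-u_i\in\Omega$, and define $v_i\in K$ by $\rho(v_i)=\gamma_i(1-\ip{u_i}{\rho-\omega})$ for $\rho\in\Omega$. Then $\sum_i\rho(v_i)\rho_i=\rho+(d-1)\omega$ for all $\rho\in\Omega$, that is,
\[
S_{d-1,\omega}\,y=\sum_i\rho_i(y)v_i .
\]
Farkas' lemma gives linear functionals $\tau_i$ with $\tau_i(a_k)\leq\rho_i(y_k)$ for all $k$. Hence $U=\sum_i\tau_i(\cdot)v_i$ satisfies (\ref{U}) with $\theta=d-1$.\qed

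We can now prove the operator sum rule.

\begin{thm}\label{sum}
Let $\dim X=n$, let $F_i:M_i\rightrightarrows Y$, $i=1,2$, be upper $K$-convex, and let $\overline x\in(\operatorname{int}M_1)\cap M_2$. Suppose that $F_i(\overline x)$ has an $\varepsilon_i$-ideal point. Put $\varepsilon=\varepsilon_1+\varepsilon_2$ and $\theta=\theta_K(n)$. Then
\[
\partial(F_1+F_2)(\overline x)\subset\bigcup_{\omega\in\Omega}\Big(\partial_\varepsilon^{K_{\theta,\omega}}F_1(\overline x)+\partial_\varepsilon^{K_{\theta,\omega}}F_2(\overline x)\Big).
\]
\end{thm}

\pf Take $T\in\partial(F_1+F_2)(\overline x)$. After translations, we may assume that $\overline x=0$ and that both $\varepsilon_i$-ideal points are $0$. After subtracting $T$ from $F_2$, we may assume that $T=0$. The sets $\Gamma_i=\{(x,y)\mid x\in M_i,\ y\in F_i(x)+K\}$ are convex and contain $(0,0)$. Moreover,
\begin{equation}
(x,y_1)\in\Gamma_1,\ (x,y_2)\in\Gamma_2\ \Longrightarrow\ y_1+y_2+\varepsilon e\in K. \label{pos}
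\end{equation}
Consider
\[
G=\{(x,y+\varepsilon e)\mid(x,y)\in\Gamma_1\}\cup\{(-x,y+\varepsilon e)\mid(x,y)\in\Gamma_2\}.
\]
Definition \ref{cons} (i) holds because $0\in\operatorname{int}M_1$. A convex combination of elements of $G$ has the form
\[
\alpha(x_1,y_1+\varepsilon e)+(1-\alpha)(-x_2,y_2+\varepsilon e),\qquad(x_i,y_i)\in\Gamma_i,\quad\alpha\in[0,1].
\]
If its first component vanishes, then (\ref{pos}) applies to $\alpha(x_1,y_1)\in\Gamma_1$ and $(1-\alpha)(x_2,y_2)\in\Gamma_2$. It shows that the second component belongs to $K$. So $G$ is consistent.

We obtain $\omega$ and $T_1$ such that $y+\varepsilon e-T_1x\in K_{\theta,\omega}$ on $\Gamma_1$ and $y+\varepsilon e+T_1x\in K_{\theta,\omega}$ on $\Gamma_2$. Thus $T_1$ and $-T_1$ are the required subgradients.\qed

Taking $\varepsilon=0$ and applying $S_{\theta,\omega}$, we obtain the announced replacement for (\ref{scal}).

\begin{cor}
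Let $\dim X=n$, let $F_1,F_2:X\rightrightarrows Y$ be upper $K$-convex, and suppose that $F_1(\overline x)$ and $F_2(\overline x)$ have ideal points. Put $\theta=\min\{n,\dim Y-2\}$. For every $T\in\widehat\partial(F_1+F_2)(\overline x)$ there is $\omega\in\Omega$ such that $S=S_{\theta,\omega}$ satisfies
\[
S\circ T\in\widehat\partial(S\circ F_1)(\overline x)+\widehat\partial(S\circ F_2)(\overline x).
\]
\end{cor}

For values without ideal points, no pointed enlargement of $K$ removes the error term in Theorem \ref{sum}.

\begin{examp}
Let $A$ be the Euclidean unit disc in $Y=\R^2$. For $x\in[-1,1]$, put $F_1(x)=(1+x)A$ and $F_2(x)=(1-x)A$. Both graphs are convex and the sum is constant, so $0\in\partial(F_1+F_2)(0)$. Suppose that $T\in\partial^QF_1(0)$ for a closed pointed convex cone $Q$. Testing at $x=\pm1$ gives $\rho(T(1))=-|\rho|$ for all $\rho\in Q^+$. This is impossible, since $Q^+$ has nonempty interior. Hence $\partial^QF_1(0)=\emptyset$.
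\end{examp}

We turn to lower bounds. They already occur in the sum rule for single-valued maps.

\begin{pr}\label{low}
Let $K=K_Z$, let $z_0,\dots,z_n\in Z$ be unit vectors, and put $R=\max_\pm\|\sum_i\pm z_i\|$. There are upper $K$-convex functions $f,g$ on an $n$-dimensional space such that $0\in\partial(f+g)(0)$ and, for every $\theta\geq0$ and $\omega\in\Omega$,
\[
0\in\partial^{K_{\theta,\omega}}f(0)+\partial^{K_{\theta,\omega}}g(0)\ \Longrightarrow\ 1+\theta\geq\frac{n+1}{R}.
\]
In particular, $1+\theta_K(n)\geq(n+1)/R$.
\end{pr}

\pf Let $X=\{(x_0,\dots,x_n)\mid\sum x_i=0\}$. Write $x^+=\max_ix_i$ and $x^-=\min_ix_i$, and define
\[
f(x)=\Big(Rx^+,\sum_i(x_i-x^+)z_i\Big),\qquad g(x)=\Big(-Rx^-,\sum_i(x_i-x^-)z_i\Big).
\]
Up to linear terms, these maps are $x^+(R,-\sum z_i)$ and $-x^-(R,\sum z_i)$. Hence they are upper $K$-convex. Since $|2x_i-x^+-x^-|\leq x^+-x^-$, we have $(f+g)(x)\in K$ for all $x$. Thus $0\in\partial(f+g)(0)$.

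Put $a_i=\frac1{n+1}(1,\dots,1)-1_i\in X$. Then $\sum a_i=0$ and
\[
f(a_i)=\Big(\frac R{n+1},-z_i\Big),\qquad g(-a_i)=\Big(\frac R{n+1},z_i\Big).
\]
Suppose that $T\in\partial^{K_{\theta,\omega}}f(0)$ and $-T\in\partial^{K_{\theta,\omega}}g(0)$. Then
\[
p_i=S_{\theta,\omega}(f(a_i)-Ta_i)\in K,\qquad p_i'=S_{\theta,\omega}(g(-a_i)-Ta_i)\in K.
\]
The $Z$-components of $p_i$ and $p_i'$ differ by $2z_i$, so their first components add up to at least $2$. On the other hand, $\sum_i(p_i+p_i')=(2R(1+\theta),0)$. This proves the implication. The last assertion follows from Theorem \ref{sum}.\qed

\begin{cor}
For $m\geq3$ and $Z=\ell_\infty^{m-1}$, one has $\theta_{K_Z}(n)=\min\{n,m-2\}$. No smaller constant works in Theorem \ref{sum} for this cone, even for single-valued maps.
\end{cor}

\pf Put $r=\min\{n,m-2\}$. Apply Proposition \ref{low} to $r+1$ coordinate vectors, for which $R=1$. If $r<n$, compose $f$ and $g$ with a linear surjection from $\R^n$. Theorem \ref{main} gives the upper bound.\qed

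In Theorem \ref{main}, the bound $n$ is also asymptotically attained by the semidefinite order.

\begin{examp}\label{psd}
Let $K$ be the positive semidefinite cone in the space of Hermitian $d\times d$ matrices, where $d\geq n$ is prime, and let $e=I$. By \cite{WF}, there are orthonormal bases $(v_{ij})_{j\leq d}$ of $\mathbb C^d$, $i=0,\dots,n$, such that $|\ip{v_{ij}}{v_{i'j'}}|=d^{-1/2}$ for $i\neq i'$. Let $P_{ij}$ be the orthogonal projection onto $\mathbb Cv_{ij}$, and put $\gamma=1+nd^{-1/2}$. The Gram matrix shows that $\sum_iP_{ij_i}\leq\gamma I$ for every choice of the indices $j_i$.

Take $a_0,\dots,a_n$ spanning $\R^n$ with $\sum a_i=0$. A balanced vector gives equal total weight to each $a_i$, so the pairs $(a_i,\frac\gamma{n+1}I-P_{ij})$ form a consistent set. If (\ref{U}) holds, then
\[
Ua_i+P_{ij}\leq\frac{(1+\theta)\gamma}{n+1}I .
\]
Evaluate the quadratic forms at $v_{ij}$ and sum over $i$ and $j$. Since $\sum_i\operatorname{tr}Ua_i=0$, we get
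\[
1+\theta_K(n)\geq\frac{n+1}{1+nd^{-1/2}},
\]
and the right-hand side tends to $n+1$ as $d\to\infty$.
\end{examp}

We now determine the growth of $\theta_K(n)$ for norm cones. Recall that $Z$ has \emph{cotype} $q\in[2,\infty)$ if there is $C_q$ such that
\[
\Big(\sum\|z_i\|^q\Big)^{1/q}\leq C_q\,\E\Big\|\sum\epsilon_iz_i\Big\|
\]
for all finite families, where the $\epsilon_i$ are independent random signs. The \emph{cotype index} $q_Z\in[2,\infty]$ is the infimum of these $q$. If $Z$ is infinite dimensional, the Maurey--Pisier theorem \cite{MP} says that $Z$ contains $(1+\delta)$-isomorphic copies of $\ell_{q_Z}^k$ for all $k$ and all $\delta>0$.

We call $Z$ \emph{$q$-uniformly convex}, where $q\geq2$, if there is $\kappa>0$ such that
\begin{equation}
\|z+v\|^q\geq\|z\|^q+z^*(v)+\kappa\|v\|^q \label{uc}
\end{equation}
for all $z,v\in Z$ and every subgradient $z^*$ of $\|\cdot\|^q$ at $z$. This is equivalent to a modulus of convexity of power type $q$, and it holds in $L^p$, $1<p<\infty$, with $q=\max\{p,2\}$ (see \cite{Xu}).

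\begin{thm}\label{norm}
Let $Z$ be a dual Banach space and $K=K_Z$.

(i) If $Z$ is infinite dimensional, then $1+\theta_K(n)\geq(n+1)^{1-1/q_Z}$. This bound is forced by the sum rule for single-valued maps.

(ii) If $Z$ has cotype $q$, then $\theta_K(n)\leq7C_q\lceil n\log(4n^2)\rceil^{1-1/q}$.

(iii) If $Z$ is $q$-uniformly convex, then $\theta_K(n)\leq Cn^{1-1/q}$, where $C$ depends only on $q$ and $\kappa$.
\end{thm}

\pf (i) For each $\delta>0$, the Maurey--Pisier theorem gives unit vectors $z_0,\dots,z_n$ with $R\leq(1+\delta)(n+1)^{1/q_Z}$. Apply Proposition \ref{low}.

For (ii) and (iii), take a strict set $\{(a_k,(c_k,\xi_k))\}_{k\leq N}$. Write $c(\nu)=\sum\nu_kc_k$ and $\xi(\nu)=\sum\nu_k\xi_k$. For some $\delta>0$ and all balanced $\nu$,
\begin{equation}
\|\xi(\nu)\|\leq c(\nu),\qquad c(\nu)\geq\delta\sum\nu_k. \label{H}
\end{equation}
We look for linear maps $L:\R^n\to Z$ and $\tau:\R^n\to\R$ such that
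\begin{equation}
\|\xi_k-La_k\|\leq\lambda\,(c_k-\tau(a_k)),\qquad\forall k, \label{goal}
\end{equation}
where $\lambda>0$. Then $T=(\tau,L)$ and $\omega(t,z)=t$ show that the set is $\lambda$-solvable, and Lemma \ref{red} applies. Whenever a balanced $\nu$ satisfying (\ref{iso}) has been chosen, we put
\begin{equation}
\begin{aligned}
La&=\sum_j\nu_j\ip{\sigma_j}{a}\xi_j, &\qquad \eta_k&=\xi_k-La_k,\\
\tau_0(a)&=\sum_j\nu_j\ip{\sigma_j}{a}c_j, &\qquad b_k&=c_k-\tau_0(a_k).
\end{aligned}
\label{res}
\end{equation}

(ii) Suppose that (\ref{goal}) has no solution for some $\lambda>0$. Consider the vectors $u\in\R^N$ for which there is a pair $(L,\tau)$ with
\[
u_k\geq\|\xi_k-La_k\|-\lambda(c_k-\tau(a_k)),\qquad\forall k.
\]
They form a convex set that does not contain $0$ and is stable under addition of $\R^N_+$. Separation gives a nonzero $\mu\geq0$ with $\sum\mu_ku_k\geq0$ on this set. Since $\tau$ is arbitrary, $\mu$ is balanced. Normalize it by $c(\mu)=1$. Then
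\begin{equation}
\sum_k\mu_k\|\xi_k-La_k\|\geq\lambda\quad\text{for every linear }L. \label{far}
\end{equation}

Discard the indices with $\mu_k=0$, and identify the span of the remaining $a_k$ with $\R^r$, $1\leq r\leq n$. By Lemma \ref{lewis}, we may assume that $\mu$ satisfies (\ref{iso}). Being balanced, satisfying (\ref{iso}) and having $c=1$ amount to at most $r(r+1)/2+r+1\leq3r^2$ linear equations on a nonnegative vector. By Carath\'eodory's theorem, some $\nu\geq0$ with at most $3r^2$ nonzero entries also satisfies them. Use this $\nu$ in (\ref{res}).

Choose an index $k$ at random with probability $\mu_k|a_k|/r$, and put
\[
V=\sigma_k,\qquad W=\eta_k/|a_k|,\qquad B=b_k/|a_k|.
\]
By (\ref{iso}) and (\ref{far}), for every unit vector $v$,
\[
\E V=0,\qquad\E\ip{V}{v}^2=\frac1r,\qquad\E B=\frac1r,\qquad\E\|W\|\geq\frac\lambda r.
\]
Take independent copies $k_1,\dots,k_s$ of $k$, with corresponding variables $V_i,W_i,B_i$. Let $t$ be the maximum of $0$ and of the numbers $\ip{\sigma_j}{\sum_iV_i}$ with $\nu_j>0$. The vector
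\[
\sum_i\frac{1_{k_i}}{|a_{k_i}|}+\Big(\nu_j\big(t-\ip{\sigma_j}{\textstyle\sum_iV_i}\big)\Big)_j
\]
is balanced. So (\ref{H}) gives $\|\sum W_i+t\xi(\nu)\|\leq\sum B_i+t$, whence $\|\sum W_i\|\leq\sum B_i+2t$.

Since $\exp x\leq1+x+x^2$ for $|x|\leq1$, we have $\E\exp\ip{\sigma_j}{V}\leq\exp(1/r)$. Therefore $\E\exp t\leq4r^2\exp(s/r)$, and Jensen's inequality yields
\[
\E\Big\|\sum_{i\leq s}W_i\Big\|\leq\frac{3s}r+2\log(4r^2).
\]
Now take $J=\lceil r\log(4r^2)\rceil$ copies and independent signs $\epsilon_i$. Applying the last estimate separately to the terms with each sign, we get $\E\|\sum_{i\leq J}\epsilon_iW_i\|\leq7J/r$. By H\"older's inequality and the cotype inequality,
\[
J^{1/q}\frac\lambda r\leq J^{1/q-1}\,\E\sum_{i\leq J}\|W_i\|\leq C_q\,\E\Big\|\sum_{i\leq J}\epsilon_iW_i\Big\|\leq7C_q\frac Jr.
\]
Hence $\lambda\leq7C_qJ^{1-1/q}$. So (\ref{goal}) is solvable for every $\lambda$ larger than the bound in (ii), which proves (ii).

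(iii) Put $\Lambda=q2^{q-1}$. Define $h(z)=\|z\|^q$ for $\|z\|\leq2$, and $h(z)=2^q+\Lambda(\|z\|-2)$ for $\|z\|\geq2$. The function $h$ is convex and $\Lambda$-Lipschitz, and $h(0)=0$. Over balanced $\nu$ and all $\sigma$, maximize
\[
\Psi(\nu,\sigma)=\log|\det\Delta(\nu,\sigma)|+n\,h(\xi(\nu))-n(\Lambda+1)c(\nu).
\]
By (\ref{H}), the last two terms add up to at most $-n\delta\sum\nu_k$. So a finite maximum is attained. Fix a maximizer, assume (\ref{iso}), and use the notation (\ref{res}).

Put $z=\xi(\nu)$, and let $z^*$ be a subgradient of $h$ at $z$, so that $\|z^*\|\leq\Lambda$. Comparing $\nu$ with $t\nu$ gives
\[
\log t+(t-1)\big(z^*(z)-(\Lambda+1)c(\nu)\big)\leq0,\qquad\forall t>0.
\]
Thus $(\Lambda+1)c(\nu)=1+z^*(z)\leq1+\Lambda c(\nu)$, and so $\|z\|\leq c(\nu)\leq1$. Consequently $z^*$ is a subgradient of $\|\cdot\|^q$ at $z$, and (\ref{uc}) holds with $h$ in place of $\|\cdot\|^q$ for $\|v\|\leq1$.

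Fix $k$. Choose $s>0$ so that the numbers
\[
\alpha=s|a_k|,\qquad\beta=sn^{1/q}\|\eta_k\|
\]
satisfy $\alpha+\beta=1/8$, and consider
\[
\nu'=\nu+s\,1_k-s\big(\nu_j\ip{\sigma_j}{a_k}\big)_j.
\]
This vector is nonnegative because $\alpha\leq1$, and it is balanced by (\ref{iso}). We have $\xi(\nu')=z+s\eta_k$ and $c(\nu')=c(\nu)+sb_k$. With $w_j=\nu_j|a_j|$, we also have
\[
\Delta(\nu',\sigma)=I+\alpha(\sigma_k\otimes\sigma_k-D),\qquad D=\sum_jw_j\ip{\sigma_j}{\sigma_k}\,\sigma_j\otimes\sigma_j.
\]
Since $\nu$ is balanced, $\operatorname{tr}D=\ip{\sum_j\nu_ja_j}{\sigma_k}=0$. Since $\sum w_j\,\sigma_j\otimes\sigma_j=I$, the Cauchy--Schwarz inequality gives
\begin{align*}
\|D\|_F^2&=\sum_jw_j\ip{\sigma_j}{\sigma_k}\ip{D\sigma_j}{\sigma_j}\\
&\leq\Big(\sum_jw_j\ip{\sigma_j}{\sigma_k}^2\Big)^{1/2}\Big(\sum_jw_j|D\sigma_j|^2\Big)^{1/2}=\|D\|_F.
\end{align*}
So the symmetric matrix $\sigma_k\otimes\sigma_k-D$ has trace $1$ and Frobenius norm at most $2$. Applying $\log(1+x)\geq x-x^2$, valid for $|x|\leq1/2$, to the eigenvalues, we obtain
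\[
\log\det\Delta(\nu',\sigma)\geq\alpha-4\alpha^2\geq\alpha/2.
\]
The inequality $\Psi(\nu',\sigma)\leq\Psi(\nu,\sigma)$ and (\ref{uc}) now yield
\begin{equation}
\frac\alpha2+\kappa\beta^q\leq ns\big((\Lambda+1)b_k-z^*(\eta_k)\big). \label{gain}
\end{equation}

By (\ref{H}) and Farkas' lemma, there is a linear functional $\tau_1$ with $\tau_1(a_j)\leq z^*(\xi_j)+\Lambda c_j$ for all $j$. Put
\[
\tau=\frac{(\Lambda+1)\tau_0+\tau_1-z^*\circ L}{2\Lambda+1},
\]
which does not depend on $k$. The right-hand side of (\ref{gain}) is at most $ns(2\Lambda+1)(c_k-\tau(a_k))$. One of $\alpha$ and $\beta$ is at least $1/16$, so the left-hand side is at least $\kappa'=\min\{1/32,\kappa16^{-q}\}$. Finally,
\[
\|\eta_k\|\leq\frac{n^{-1/q}}{8s}\leq\frac{2\Lambda+1}{8\kappa'}\,n^{1-1/q}\,(c_k-\tau(a_k)).
\]
This is (\ref{goal}), and (iii) follows.\qed

Theorems \ref{main} and \ref{norm} together give the following description.

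\begin{cor}
For every infinite dimensional dual Banach space $Z$,
\[
\lim_{n\to\infty}\frac{\log\theta_{K_Z}(n)}{\log n}=1-\frac1{q_Z},
\]
and $\theta_{K_Z}(n)=n$ for all $n$ if and only if $q_Z=\infty$. If $Z$ is an infinite dimensional $L^p$ space with $1<p<\infty$, then $\theta_{K_Z}(n)$ has order $n^{1-1/\max\{p,2\}}$. The same statements hold for the best constant in the sum rule of Theorem \ref{sum}.
\end{cor}

\begin{rmk}
For finite dimensional Lorentz cones, Theorem \ref{norm} (iii) gives $\theta_K(n)\leq C\sqrt n$ with an absolute constant. Proposition \ref{low} gives $\theta_K(n)\geq\sqrt{n+1}-1$ as soon as $\dim Y\geq n+2$. We do not know whether the logarithm in Theorem \ref{norm} (ii) is needed. Nor do we know whether the bound in Example \ref{psd} is already forced by sums of two convex maps.
\end{rmk}

\section{Ideal solutions}

In this section $X$ is any normed space. According to \cite[Definition 4.3]{DF}, a point $\overline x$ of a set $A\subset X$ is an \emph{ideal minimum} for $F$ on $A$ if
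\[
F(\overline x)\not\subset F(x)+(Y\setminus-K),\qquad\forall x\in A\setminus\{\overline x\}.
\]
Equivalently, for each such $x$ there is $y_x\in F(\overline x)$ with $F(x)\subset y_x+K$. We also use the compactness assumption of \cite{DF}. A set $B\subset Y$ is \emph{$K$-sequentially compact} if, for every sequence $(y_j)$ in $B$, there are $c_j\in K$ such that a subsequence of $(y_j-c_j)$ converges to a point of $B$.

For convex problems, these assumptions supply the ideal point needed in our calculus.

\begin{lm}\label{id}
Let $F$ be upper $K$-convex on a convex set $A$ with more than one point. Suppose that $\overline x$ is an ideal minimum for $F$ on $A$ and that $F(\overline x)$ is $K$-sequentially compact. Then there is $\overline y\in F(\overline x)$ with $F(x)\subset\overline y+K$ for all $x\in A$.
\end{lm}

\pf Fix $x\in A\setminus\{\overline x\}$, $y\in F(x)$, and numbers $t_j\downarrow0$ in $(0,1)$. Ideal minimality, tested at $\overline x+t_j(x-\overline x)$, and convexity give $y_j\in F(\overline x)$ with
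\[
y_j\leq(1-t_j)w+t_jy,\qquad\forall w\in F(\overline x).
\]
Along a subsequence, $y_j-c_j\to\overline y\in F(\overline x)$ for some $c_j\in K$. Since $K$ is closed, $\overline y\leq w$ for all $w\in F(\overline x)$. The conclusion follows from the definition of an ideal minimum.\qed

\begin{thm}
Let $M\subset X$ be convex, let $F:M\rightrightarrows Y$ be upper $K$-convex, and let $g_1,\dots,g_p:M\to\R$ be convex. Suppose that the feasible set
\[
A=\{x\in M\mid g_j(x)\leq0,\ j=1,\dots,p\}
\]
has more than one point, and that $g_j(x_0)<0$ for some $x_0\in M$ and all $j$. Let $\overline x$ be an ideal minimum for $F$ on $A$, with $F(\overline x)$ $K$-sequentially compact. Put $\theta=\theta_K(p)\leq\min\{p,\dim Y-2\}$. Then there are $\overline y\in F(\overline x)$, $\omega\in\Omega$ and $v_1,\dots,v_p\in K_{\theta,\omega}$ such that $g_j(\overline x)v_j=0$ for all $j$ and
\[
F(x)+\sum_{j=1}^pg_j(x)v_j\subset\overline y+K_{\theta,\omega},\qquad\forall x\in M.
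\]
In particular, $\overline x$ is an ideal minimum on $M$ for the Lagrangian $F+\sum g_j(\cdot)v_j$, with respect to $K_{\theta,\omega}$.
\end{thm}

\pf Take $\overline y$ from Lemma \ref{id}, write $g=(g_1,\dots,g_p)$, and consider
\[
G=\{(g(x)+r,\ y-\overline y)\mid x\in M,\ y\in F(x),\ r\in\R^p_+\}\subset\R^p\times Y.
\]
The first components include $g(x_0)+\R^p_+$, which is a neighborhood of $0$. Suppose that a convex combination, with weights $\nu_k$, of elements $(g(x_k)+r_k,y_k-\overline y)$ has first component $0$. Then $x=\sum\nu_kx_k$ is feasible, so $\sum\nu_ky_k\in F(x)+K\subset\overline y+K$. Hence $G$ is consistent, and there are $\omega$ and $T$ with
\[
y-\overline y-T(g(x)+r)\in K_{\theta,\omega},\qquad\forall x\in M,\ y\in F(x),\ r\in\R^p_+.
\]
Put $v_j=-T1_j$. Taking $r=s1_j$, dividing by $s$ and letting $s\to\infty$, we get $v_j\in K_{\theta,\omega}$. Taking $r=0$, we get the stated inclusion. At $(\overline x,\overline y)$ it gives $\sum_jg_j(\overline x)v_j\in K_{\theta,\omega}$, while every term of this sum belongs to $-K_{\theta,\omega}$. Since the cone is pointed, all the terms vanish.\qed

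\begin{rmk}
For a Lorentz cone of any dimension, Theorem \ref{norm} (iii) improves the bound on $\theta$ in the last result to $C\sqrt p$. Thus the dilation is controlled independently of both the number of decision variables and the number of objectives.
\end{rmk}

\end{document}
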